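Claude

*Autonomous unpublished manuscript*

RELAXING TRANSITIVITY IN THE QUADRATIC SEMI-ASSIGNMENT PROBLEM: TURÁN'S THEOREM FOR METRIC COSTS

Abstract - When n elements are assigned to m subsets, two out of any m+1 elements must interact. We show that the lower bounds of Gallo, Moretti Tomasin and Sorato for quadratic semi-assignment need only conditions of this kind, and not the transitivity of interaction. We then ask how much is lost by dropping transitivity. Nothing is lost if the interaction costs satisfy the triangle inequality and the assignment costs depend only on the subset. In particular, on every finite metric space some heaviest graph with no clique of size m+1 is complete m-partite. We also determine the maximum weight of an F-free graph for every fixed graph F and every finite metric space, up to a vanishing fraction of the total weight. The answer depends on F only through its chromatic number and the least size of a colour class.

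Key Words: *Quadratic semi-assignment problem - Clustering - Lower bounds - Turán's theorem - Metric spaces.*

## 1. Introduction

In the Quadratic Semi-Assignment problem the set N={1,…,n} has to be divided into m<n subsets $S_1,\dots,S_m$, some of which may be empty. Placing i in $S_k$ costs $b_{ik}\ge0$, and placing i and j together costs $a_{ij}=a_{ji}\ge0$. With $a[S]$ denoting the total cost of the pairs contained in S, the problem reads

$$\text{(QSA)}\qquad \text{Min }\Big\{\sum_k a[S_k]+\sum_k\sum_{i\in S_k}b_{ik}\ :\ (S_1,\dots,S_m)\text{ a partition of }N\Big\}.$$

We set $a_{ii}=0$ and call the costs *metric* if $a_{ij}\le a_{ih}+a_{hj}$ for all i, h, j. With metric costs and b=0, QSA is the min-sum clustering problem, which is NP-hard (see [4] for an account).

Gallo, Moretti Tomasin and Sorato [14] derive two families of lower bounds for QSA. The first counts the pairs which must interact. The second passes through a problem $R_1$ in which the assignment costs depend only on the subset. We show that both families remain valid for a weaker problem T, where i may interact with h, and h with j, without i interacting with j. The question studied here is how far T can be from $R_1$.

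For b=0 this is a question in extremal graph theory: is a heaviest $K_{m+1}$-free graph on N no heavier than the best m-partite graph? For unit weights the answer is yes, by Turán's theorem [16]. The answer is also yes for three families of weights induced by weights on the vertices. Bennett, English and Talanda-Fisher [5] treat $w_iw_j$ and $\min\{w_i,w_j\}$, and Xu, Jing and Ge [18] treat $w_i+w_j$. The latter authors also give an Erdős–Stone theorem for vertex-induced weights. For 0-1 weights the question has been studied on graphs of large minimum degree [3] and on random graphs [7]. We know of no earlier answer for general metric weights.

We prove that T and $R_1$ have the same value for all metric costs. For b=0 the result extends to all costs $w_iw_jd_{ij}$ with d metric and w>0. It thus contains Turán's theorem, the product and sum cases above, and Füredi's stability theorem [13]. It does not contain the case $\min\{w_i,w_j\}$. Section 5 gives the metric counterpart of the Erdős–Stone–Simonovits theorem [11],[10], whose classical form turns out to fail for some forbidden graphs.

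Our procedure repeatedly removes an element together with its neighbours. This device goes back to Erdős [9] and is used in [13]. Choosing the element at random, and charging the changes to triples which span two edges, is the idea of Ailon, Charikar and Newman [1]; see [17] for deterministic versions and [2] for the unweighted count. The same random partition is used in [15] for a different weighted Turán inequality. What is added here is that the triangle inequality makes the charging lossless, that the assignment costs cancel, and that stopping the procedure early handles arbitrary forbidden graphs.

## 2. A relaxed problem

We first recall the bounds of [14], writing v(·) for the optimal value of a problem. The simplest is $LB_0=\sum_i\min_k b_{ik}$. Let r be the least number of interacting pairs in a partition. Then $LB_1$ is $LB_0$ plus the sum of the r smallest costs $a_{ij}$, i<j.

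Let $\beta_k=\min_i b_{ik}$, with the subsets numbered so that $0\le\beta_1\le\dots\le\beta_m$. Problem $R_1$ is QSA with $\beta_k$ in place of $b_{ik}$. Number the elements in any order, put $\alpha_i=\min\{a_{ij}:j>i\}$ for i<n, and let $\alpha_{(1)}\le\alpha_{(2)}\le\dots$ be these numbers sorted. Then

$$LB_3=\text{Min }\Big\{\tfrac12\sum_k\alpha_{(k)}y_k(y_k-1)+\sum_k\beta_ky_k\ :\ \sum_ky_k=n,\ y\in\mathbf Z_+^m\Big\},$$

and $LB_2\le LB_3$ is the value of the continuous relaxation. Before these two bounds are formed, a constant $\gamma_i$ may be subtracted from row i of b, the sum of the constants being added back afterwards.

A graph H on N will be identified with its set of edges, and a(H) is their total cost. A set is *stable* if it contains no edge of H. Our relaxed problem asks for a graph H and a labelling $\ell:N\to\{1,\dots,m\}$:

$$\text{(T)}\qquad\begin{aligned}&\text{Min }\ a(H)+\sum_i\beta_{\ell(i)}\\&\text{any }k+1\text{ elements with labels}\le k\text{ contain an edge of }H,\quad k=1,\dots,m.\end{aligned}$$

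The constraints will be used in the following equivalent form:

$$\text{in every stable set the }k\text{-th smallest label is at least }k.\qquad(1)$$

In particular a stable set has at most m elements.

If β=0 all the labels can be set to m, and T asks for the cheapest graph with no stable set of size m+1. This is the edge formulation of the partition problem [6] with all its transitivity constraints removed.

**Proposition 2.1** - $v(T)\le v(R_1)\le v(QSA)$.

Proof: Given a partition, label the elements of $S_k$ by k and let H consist of the interacting pairs. This solution of T is feasible and has the cost of the partition in $R_1$. The second inequality follows from $\beta_k\le b_{ik}$.◊

**Proposition 2.2** - For any non-negative costs and any numbering of the elements, $v(T)\ge LB_3$. Moreover v(T) is at least the sum of the r smallest interaction costs.

Proof: Let (H,ℓ) be feasible. Scan the elements in the order n,…,1, and give i the least integer $u(i)\ge0$ not already given to one of its neighbours. Each set $I_u=\{i:u(i)=u\}$ is stable, u(n)=0, and i has at least u(i) neighbours j>i. Hence $a(H)\ge\sum_{i<n}u(i)\alpha_i$, and by (1)

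$$a(H)+\sum_i\beta_{\ell(i)}\ \ge\ \sum_u\sum_{k\le|I_u|}\big(u\,\alpha_{(k)}+\beta_k\big).$$

Let $y_k$ be the number of values u with $|I_u|\ge k$, so that $\sum_ky_k=n$. These values are distinct non-negative integers, so their sum is at least $y_k(y_k-1)/2$. The first claim follows.

The same count gives $|H|\ge\sum_iu(i)\ge\sum_ky_k(y_k-1)/2\ge r$, which proves the second claim.◊

If T is formed after subtracting $\gamma_i=\min_kb_{ik}$, the second claim gives $LB_0+v(T)\ge LB_1$. So every bound of [14] can be obtained through T.

## 3. Evaluation of T for metric costs

Fix a graph H, a labelling ℓ and positive numbers $w_1,\dots,w_n$, and write $w(S)=\sum_{i\in S}w_i$. Three distinct elements i, h, j form an *open triple*, with middle h and ends i and j, if ih and hj belong to H while ij does not.

For $p\in U\subseteq N$, let C=C(p,U) consist of p and its neighbours in U. We call p the *pivot* of C, and define its *gain* as

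$$g(p,U)=\sum_{\substack{h\in C,\ j\in U\setminus C\\ hj\in H}}a_{hj}\ -\sum_{\substack{\{i,j\}\subseteq C\\ ij\notin H}}a_{ij}\ +\ \sum_{i\in C}w_i\big(\beta_{\ell(i)}-\beta_{\ell(p)}\big).\qquad(2)$$

This is the amount saved by cutting C off from the rest of U, completing it to a clique, and giving all its elements the label of p. More precisely, let Φ(U) be the cost of the edges of H inside U plus $\sum_{i\in U}w_i\beta_{\ell(i)}$. Then

$$\Phi(U)=\Phi(U\setminus C)+a[C]+\beta_{\ell(p)}w(C)+g(p,U).\qquad(3)$$

**Proposition 3.1** - Let $a_{ij}=w_iw_jd_{ij}$, where d is any real symmetric matrix. Then, for every H, ℓ and U,

$$\sum_{p\in U}w_p\,g(p,U)=\sum w_iw_hw_j\,(d_{ih}+d_{hj}-d_{ij}),$$

where the sum on the right has one term for each open triple contained in U, h being its middle.

Proof: Consider a pair hj in the first sum of (2). Since j is adjacent to h but not to p, we have h≠p. So these pairs correspond exactly to the open triples in U which have p as an end.

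A pair ij in the second sum cannot contain p. So these pairs correspond exactly to the open triples in U which have p as middle.

An open triple i, h, j therefore contributes $w_ia_{hj}$ for p=i, $w_ja_{ih}$ for p=j, and $-w_ha_{ij}$ for p=h. These add up to the stated term.

Through the third sum, an edge ip inside U contributes $w_pw_i(\beta_{\ell(i)}-\beta_{\ell(p)})$ when the pivot is p, and the opposite amount when the pivot is i. These contributions cancel.◊

Under the triangle inequality, then, some pivot always has a non-negative gain. This suggests the following procedure.

```
Procedure PARTITION (H,ℓ,a,β,w,S)
    begin
        U := N; I := ∅;
        repeat
            select p in U which maximizes g(p,U);
            C[p] := C(p,U); I := I ∪ {p}; U := U \ C[p]
        until U = ∅;
        list I as p(1),...,p(q) by non-decreasing label;
        for k := 1 to m do
            if (k ≤ q) then S[k] := C[p(k)] else S[k] := ∅
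    end;
```

**Theorem 3.1** - Let (H,ℓ) be feasible for T, and let $a_{ij}=w_iw_jd_{ij}$ with w>0. Assume that $d_{ij}\le d_{ih}+d_{hj}$ for every open triple of H with middle h. Then PARTITION finds, with $O(n^3)$ operations, a partition such that

$$\sum_ka[S_k]+\sum_k\beta_kw(S_k)\ \le\ a(H)+\sum_iw_i\beta_{\ell(i)}.\qquad(4)$$

If at least one of the assumed inequalities is strict, so is (4).

Proof: By Proposition 3.1 every selected pivot has a non-negative gain. If one of the assumed inequalities is strict, the first pivot has a positive gain. Adding (3) over all the iterations, we obtain

$$\sum_{p\in I}\big(a[C[p]]+\beta_{\ell(p)}w(C[p])\big)\le\Phi(N),$$

with strict inequality in that case. Here Φ(N) is the right hand side of (4).

All the remaining neighbours of a pivot are removed with it, so I is stable. By (1), q≤m and $\ell(p(k))\ge k$. Thus the output is a partition of N, and $\beta_k\le\beta_{\ell(p(k))}$ gives (4).

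As for the running time, g(p,U) is a sum of terms indexed by the edges and the open triples of U which contain p. All the gains can be computed in $O(n^3)$ operations for U=N. They can be updated in $O(n^2)$ operations whenever one element leaves U.◊

**Theorem 3.2** - If the interaction costs are metric, then $v(T)=v(R_1)$. If in addition the triangle inequality is strict for all triples of distinct elements, the graph of every optimal solution of T is a disjoint union of at most m cliques.

Proof: Apply Theorem 3.1, with w=1, to an optimal solution of T, and use Proposition 2.1. In the strict case an open triple would give $v(R_1)<v(T)$, which is impossible. A graph with no open triple is a disjoint union of cliques, and by (1) there are at most m of them.◊

Consequently, for metric interaction costs and $b_{ik}=\gamma_i+\beta_k$, problem T is an exact formulation of QSA up to the constant $\sum_i\gamma_i$. For general b the equality is with $R_1$ only.

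**Theorem 3.3** - Let $a_{ij}=w_iw_jd_{ij}$, with d metric and w>0. For every $K_{m+1}$-free graph G on N there is a complete m-partite graph G′ on N, possibly with empty parts, such that $a(G')\ge a(G)$.

Proof: Let H be the complement of G, let all the labels be m, and let β=0. Then (H,ℓ) is feasible for T. Let G′ consist of the pairs separated by the partition of Theorem 3.1. We have $a(G')=a[N]-\sum_ka[S_k]\ge a[N]-a(H)=a(G)$.◊

Product weights are the case $d_{ij}=1$ (i≠j), and the weights $w_i+w_j$ are themselves metric. Whether given costs have the form required by Theorem 3.3 can be decided in polynomial time, because the condition is the linear system

$$w_ha_{ij}\le w_ia_{hj}+w_ja_{ih}\quad(i,h,j\text{ distinct}),\qquad w\ge1.$$

## 4. Stability and non-metric costs

Theorem 3.1 needs the triangle inequality only on the open triples of H, and its proof makes no use of the sign of d. It can therefore be applied to costs which have been modified according to H. We use this first to show that slack in the triangle inequality forces good solutions of T to be close to partitions.

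**Proposition 4.1** - Assume $a_{ih}+a_{hj}-a_{ij}\ge s>0$ for all distinct i, h, j. If (H,ℓ) is feasible for T and costs $v(R_1)+\Delta$, then H differs in at most 3Δ/s pairs from the graph P of the interacting pairs of some partition.

Proof: Let d=a−s/3 on the edges of H, and d=a+s/3 on the other pairs. Then d satisfies the triangle inequality on the open triples of H. For every graph P,

$$d(P)-d(H)=a(P)-a(H)+(s/3)\,|P\triangle H|.$$

Theorem 3.1, applied to the costs d with w=1, gives a partition whose cost in $R_1$ is at most $v(R_1)+\Delta-(s/3)|P\triangle H|$. That cost is at least $v(R_1)$.◊

For unit costs and β=0 this is Corollary 2 of [13]. Theorem 1 of [13] follows from Theorem 3.3 by giving cost 2 to the edges of G and cost 1 to the other pairs.

Next we allow the triangle inequality to be violated.

**Proposition 4.2** - If τ≥1 and $a_{ij}\le\tau(a_{ih}+a_{hj})$ for all i, h, j, then $v(R_1)\le\tau\,v(T)$.

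Proof: Let (H,ℓ) be optimal. Let d=a on H and d=a/τ on the other pairs. By Theorem 3.1, some partition costs at most v(T) when d is used in place of a. Since a≤τd and β≥0, its true cost is at most τv(T).◊

For example, one can take τ=2 for squared Euclidean distances, and τ=max{1,ρ/2} for costs in the range [1,ρ].

**Proposition 4.3** - For every m≥2 and ρ>2 there is an instance with β=0 and interaction costs in {1,ρ} such that

$$v(T)\le m+3<m+1+\rho\le v(R_1).$$

Proof: Let n=2m+1, and let H be the disjoint union of a 5-cycle and m−2 edges. Give cost 1 to the edges of H and cost ρ to the other pairs. The stable sets of H have at most m elements, so $v(T)\le|H|=m+3$.

Every partition has at least r=m+2 interacting pairs, and has a subset with at least three elements. Since H contains no triangle, one of the interacting pairs costs ρ.◊

So, for each m≥2, T is exact on all the instances with costs in [1,ρ] if and only if ρ≤2. Of the two cost ranges reported in [14], [50,100] lies exactly at this threshold and [10,100] lies beyond it. For m=2 and ρ=2τ the ratio in the example is at least (3+2τ)/5, so the linear dependence on τ in Proposition 4.2 cannot be avoided.

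## 5. Evaluation of the relaxations given by other graphs

The graph of the pairs separated by a partition contains no graph of chromatic number m+1. Any such graph F can thus take the place of $K_{m+1}$ in the relaxation. We let b=0 and study

$$ex(a,F)=\text{Max }\{a(G): G\text{ a graph on }N\text{ with no subgraph isomorphic to }F\}.$$

For unit costs, the Erdős–Stone–Simonovits theorem [11],[10] states that m-partite graphs are optimal up to $o(n^2)$. For metric costs a second parameter of F is needed.

Let F have t vertices and chromatic number m+1≥2. Let σ be the least size of a colour class over all the proper (m+1)-colourings of F. Put A=a[N] and

$$M_\sigma=A-\text{Min }\Big\{\sum_{k=0}^m a[S_k]\ :\ (S_0,\dots,S_m)\text{ a partition of }N,\ |S_0|<\sigma\Big\}.\qquad(5)$$

The minimum in (5) is QSA with one additional subset, of capacity σ−1. In particular $M_1$ is the maximum weight of an m-partite graph.

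We shall use the following theorem of Erdős [8], which is trivial for m=1. There is a constant $c_0=c_0(m,t)$ such that an m-uniform hypergraph on at most n vertices, containing no complete m-partite hypergraph with t vertices in each part, has at most $c_0n^{m-\eta}$ edges, where $\eta=1/t^{m-1}$.

**Theorem 5.1** - Let ε=η/(m+σ). There is a constant c, depending only on F, such that for every n and all metric costs

$$M_\sigma\ \le\ ex(a,F)\ \le\ M_\sigma+c\,n^{-\varepsilon}A .$$

Proof: Take the complete multipartite graph defined by a partition in (5). A copy of F in it would give either a proper m-colouring of F, or a proper (m+1)-colouring with a class smaller than σ. Neither exists, so the first inequality holds.

For the second inequality we may assume A>0. Let $D_i=\sum_ja_{ij}$ and $\mu_i=D_i/(2A)$, so that μ is a probability distribution on N. Adding the inequalities $a_{ij}\le a_{ih}+a_{hj}$ over all h gives $na_{ij}\le D_i+D_j$. Hence

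$$a[U]\le 2A|U|/n\qquad\text{for all }U\subseteq N.\qquad(6)$$

Let G be F-free, let H be its complement, and put $\delta=n^{-\varepsilon}\ge1/n$. We run a truncated random version of PARTITION, with w=1 and β=0. Start from $U_0=N$. For k=1,2,…, as long as k≤m and $|U_{k-1}|\ge\delta n$, choose $p_k$ uniformly in $U_{k-1}$ and set

$$S_k=C(p_k,U_{k-1}),\qquad U_k=U_{k-1}\setminus S_k.$$

Let q≤m be the number of steps performed, and let $L=U_q$. By Proposition 3.1, the gain of each step has a non-negative expectation conditional on the previous steps. From (3) and Φ(L)≥0 we get

$$E\Big(\sum_{k\le q}a[S_k]\Big)\le a(H).\qquad(7)$$

We now place the elements of L so as to obtain a partition of the kind allowed in (5).

i) If q<m, then |L|<δn. Put $S_{q+1}=L$, leave the unused subsets empty, and define Z=∅. By (6) the additional cost is at most 2δA.

ii) If q=m, let $S_0$ consist of the σ−1 elements of L with the largest $\mu_i$, or of all of L if |L|<σ. Add the set $Z=L\setminus S_0$ to $S_1$. By (6), $a[S_0]\le2\sigma\delta A$. The pairs which meet Z cost at most $\sum_{i\in Z}D_i=2A\mu(Z)$.

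In both cases the additional cost is at most

$$2A\big(\sigma\delta+\mu(Z)\big).\qquad(8)$$

It remains to bound the expectation of μ(Z). Draw $z_1,\dots,z_\sigma$ from μ, independently of one another and of the pivots. Let B be the event that q=m and that $z_1,\dots,z_\sigma$ are distinct elements of L. We estimate Pr(B) in two ways.

First fix the pivots, with q=m. By the choice of $S_0$, deleting any σ−1 or fewer elements from L leaves a set of measure at least μ(Z). Each successive draw is therefore a new element of L with probability at least μ(Z). Since Z=∅ when q<m, it follows that

$$\Pr(B)\ge E\big(\mu(Z)^\sigma\big)\ge\big(E\mu(Z)\big)^\sigma .$$

Next fix distinct $z_1,\dots,z_\sigma$, and let W be the set of their common neighbours in G. In G the pivots are adjacent to one another and to every element of L. So B can occur only if $p_1,\dots,p_m$ form a clique of G inside W.

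The hypergraph of the m-cliques of G inside W contains no complete m-partite hypergraph with parts of size t. Otherwise those parts and $\{z_1,\dots,z_\sigma\}$ would be the classes of a complete (m+1)-partite subgraph of G, and this subgraph contains F. There are thus at most $c_0n^{m-\eta}$ such cliques. Any given sequence of m pivots has probability at most $(\delta n)^{-m}$. Since $n^{-\eta}=\delta^{m+\sigma}$, we obtain

$$\Pr(B)\le m!\,c_0\,n^{-\eta}\delta^{-m}=m!\,c_0\,\delta^\sigma .$$

The two estimates give $E\mu(Z)\le(m!c_0)^{1/\sigma}\delta$. By (7) and (8), some partition allowed in (5) costs at most a(H)+cδA, where $c=2\sigma+2(m!c_0)^{1/\sigma}$. Therefore

$$M_\sigma\ge A-a(H)-c\delta A=a(G)-c\delta A,$$

as required.◊

If F is not bipartite, a random bipartition shows that $M_\sigma\ge A/2$. In that case $ex(a,F)=(1+O(n^{-\varepsilon}))M_\sigma$, uniformly over all metric spaces. The next result shows that different values of σ do give different answers.

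**Proposition 5.1** - Fix m≥2 and σ≥2. There is a constant c′>0 such that, for every large n, some metric costs with A>0 satisfy $M_\sigma-M_{\sigma-1}\ge c'A$.

Proof: Call σ−1 of the elements remote. Give cost n to the pairs which contain a remote element, and cost 1 to the others. These costs are metric, and $A\le\sigma n^2$. Placing the remote elements in $S_0$ and dividing the others evenly costs at most $n^2/(2m)+O(n)$.

If instead $|S_0|<\sigma-1$, some remote element lies in a subset $S_k$ with k≥1. Let y be the number of non-remote elements in that subset. The other m−1 subsets with positive index contain at least n−y−O(1) non-remote elements. The cost is then at least

$$ny+\frac{(n-y)^2}{2(m-1)}-O(n)\ \ge\ \frac{n^2}{2(m-1)}-O(n).$$

Hence $M_\sigma-M_{\sigma-1}\ge n^2/(2m(m-1))-O(n)$.◊

Thus, for a non-bipartite graph F, the m-partite graphs are asymptotically optimal on all metric spaces if and only if σ=1, that is, if and only if deleting some vertex lowers the chromatic number of F. This holds for odd cycles and fails for the octahedron.

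Finally, the results can be used in the opposite direction, to solve the relaxed problems by clustering. For every fixed m, QSA with metric costs and b=0 has a polynomial time approximation scheme [12]. By Theorem 3.2 the same is true of T with metric costs and β=0. For other forbidden graphs we have the following.

**Proposition 5.2** - For every fixed non-bipartite graph F, the problem of finding a heaviest F-free graph under metric costs has a polynomial time approximation scheme.

Proof: Fix θ>0. If $cn^{-\varepsilon}>\theta$, then n is bounded and all the graphs can be enumerated. Otherwise, for each set $S_0$ with fewer than σ elements, apply the scheme of [12] with accuracy θ to $N\setminus S_0$. The best partition found costs at most $(1+\theta)(A-M_\sigma)$. The pairs which it separates form an F-free graph of weight at least

$$M_\sigma-\theta A\ \ge\ ex(a,F)-2\theta A\ \ge\ (1-4\theta)\,ex(a,F),$$

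where we have used Theorem 5.1 and $ex(a,F)\ge A/2$.◊

## 6. Conclusions

The role of transitivity in QSA can be described as follows:

i) the bounds of [14] do not need it, since they can all be derived through T;

ii) for metric interaction costs it can be dropped from $R_1$ without changing the optimal value, and restored in $O(n^3)$ operations without increasing the cost; for costs in a range [1,ρ] and m≥2, exactness is guaranteed precisely when ρ≤2;

iii) for metric costs and b=0, forbidding a graph F of chromatic number m+1 amounts, up to a vanishing fraction of the total weight, to allowing one more subset of capacity σ−1.

Being exact for metric costs, T is NP-hard, and it is not proposed as a bound to be computed at each node of a search tree. Its use is that any argument which bounds $R_1$ from below may treat the problem as a pure covering problem at no loss. We have not determined the best factor in Proposition 4.2, nor the best exponent in Theorem 5.1.
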